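# The Evaluation Complexity of Local Density Power Divergence Minimization from a Non-Robust Warmstart for Univariate Gaussian Location and Scale

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how many evaluations of the univariate Gaussian density power divergence objective are needed to recover from a non-robust warmstart. The data lie in $[-R,R]$, and all but a fixed fraction $\varepsilon<1/2$ of them lie in an unknown interval of length 2. Started at the sample mean and standard deviation, the hybrid method of Anum and Pokojovy with tuning parameter $\alpha$ needs at least order $R^{2+\alpha}$ iterations in the worst case. We give a first-order method that locates the bulk of the data with $(1+o(1))\log R/\log\log R$ evaluations. In the worst case over samples of all sizes, this is optimal, including the constant, among methods that are not told the sample size. Randomization and exact derivatives of any fixed order do not lower the constant. Deterministic methods that know the sample size $n$ gain at most a factor $4+o(1)$, provided $\lfloor\varepsilon n\rfloor\ge(\log R)^3$. Below the nominal breakdown point, and for data without heavy near-ties, the same counts govern the computation of a robust approximate stationary point.

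**KEYWORDS**

Minimum density power divergence estimator; warmstart; oracle complexity; step control; Newton's method

## 1. Introduction

Robustness theory describes how far outliers can move an estimate. For the minimum density power divergence (MDPD) estimator of Basu et al. (1998) and related estimators, recent results include those of Roy et al. (2023) and Ke and Avella Medina (2026). Hawkins and Olive (2002) stressed that the algorithm computing a robust estimator needs an analysis of its own. In particular, outliers that barely move the final answer may greatly delay it.

Anum and Pokojovy (2023) give a striking example. They minimize the Gaussian MDPD objective $H_n$ by a hybrid of Armijo gradient descent and Newton's method. In their Table 2, contaminated samples of size 50,000 take 0.018 seconds from a robust warmstart and 556 seconds from the sample mean and standard deviation. They name multivariate estimation without robust warmstarts as a future goal. Their table raises a question that already arises in one dimension: *how much of the delay is unavoidable for an optimizer that starts from the non-robust estimate and sees the data only through $H_n$ and its derivatives?*

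We answer this in terms of the magnitude $R$ of the outliers relative to the spread of the good data. The hybrid method can need order $R^{2+\alpha}$ iterations or more. A simple step control finds the bulk with $(1+o(1))\log R/\log\log R$ evaluations of $H_n$ and its gradient. Our main result is a matching worst-case lower bound for randomized methods that use derivatives of any fixed order and are not told $n$. Newton steps and random restarts therefore cannot improve even the leading constant. A second lower bound gives the same order for deterministic methods that know $n$, once $n$ exceeds a multiple of $(\log R)^3$.

We work in the oracle model of Nemirovski and Yudin (1983). Lower bounds for non-convex problems in this model, such as those of Carmon et al. (2020), use functions that reveal nothing locally about distant regions. This is impossible here, because $H_n$ is real analytic and every evaluation depends on every observation.

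The closest upper bound we know is binary search for a quantile, which uses order $\log R$ averages over the data (see Feldman, 2017). The closest lower bounds concern adaptive linear measurements (Price and Woodruff, 2013), but are only of order $\log\log R$. That order is attained by randomized methods with unrestricted measurements (Indyk et al., 2011). Our proof therefore uses the Gaussian form of $H_n$.

Several ingredients are borrowed. The location update is the mean shift of Fukunaga and Hostetler (1975), and gradual reduction of the scale is familiar from graduated non-convexity (Blake and Zisserman, 1987). A similar $\log/\log\log$ trade-off appears in Radzik's (1992) analysis of the discrete Newton method. Masking by Gaussian noise, with an account of the information gained, follows Price and Woodruff (2013). The link between curve length and zeros of random functions is in the spirit of Edelman and Kostlan (1995). We also use a zero bound of Kalai et al. (2010) and adapt a topological argument of Kane (2015).

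Section 2 fixes the model. Section 3 treats the hybrid method, Section 4 presents the new step control, and Section 5 states the lower bounds. Section 6 concludes. All proofs are in the Supplement.

## 2. Properties of the Objective Under Contamination

Fix $\alpha>0$. Let $P$ be the empirical distribution of $x_1,\dots,x_n$, with mean $\bar x$ and standard deviation $s$ (divisor $n$). Put $\varphi(z)=e^{-z^2/2}$, $h=\sigma/\sqrt\alpha$ and

$$A(\mu,h)=\int\varphi\Big(\frac{x-\mu}{h}\Big)\,dP(x),\qquad B(\mu,h)=\int\frac{x-\mu}{h}\,\varphi\Big(\frac{x-\mu}{h}\Big)\,dP(x).$$

The MDPD objective is

$$H_n(\mu,\sigma)=\kappa\sigma^{-\alpha}\big(b-A(\mu,h)\big),\qquad \kappa=\frac{1+\alpha}{\alpha(2\pi)^{\alpha/2}},\qquad b=\frac{\alpha}{(1+\alpha)^{3/2}}. \tag{1}$$

Here $b<1/2$ is the nominal breakdown point found by Basu et al. (1998). Since $\partial_\mu H_n=-\kappa\sigma^{-\alpha}B/h$, one evaluation of $H_n$ and its gradient yields both $A$ and $B$.

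For $0<\varepsilon<1/2$ and $R\ge1$, let $\mathcal S(\varepsilon,R)$ be the set of all samples in $[-R,R]$, of any size, such that

$$P([c-1,c+1])\ge1-\varepsilon\quad\text{for some }c. \tag{2}$$

The unit of length is thus the spread of the bulk. Any tail of the good data outside this interval counts as contamination.

Choose $\gamma\in(0,1]$ and $\Lambda>0$ with $(1-\varepsilon)\varphi(\gamma)\ge1/2$ and $\varepsilon+\varphi(\Lambda)<1/2$. Call $(\mu,h)$ *admissible* if $A(\mu,h)\ge1/2$. By Equation (1), admissible points with $h\le4/\gamma$ belong to

$$\mathcal L=\big\{(\mu,\sigma): H_n(\mu,\sigma)\le-\kappa(\tfrac12-b)(4\sqrt\alpha/\gamma)^{-\alpha}\big\}.$$

An atom of mass above $b$ makes $H_n$ unbounded below. When discussing stationary points, we therefore assume for fixed $\beta<b$ and $\rho>0$ that

$$P(J)\le\beta\quad\text{for every interval }J\text{ of length }2\rho. \tag{3}$$

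**Lemma 2.1.** *Suppose Equation (2) holds.*

*(i) If $(\mu,h)$ is admissible, then $|\mu-c|\le1+\Lambda h$.*

*(ii) If $|\mu-c|+1\le\gamma h$, then $(\mu,h)$ is admissible. In particular, $\mathcal L\neq\emptyset$.*

*(iii) If $\varepsilon<b$, then $\sigma$ and $|\mu-c|$ are bounded on $\mathcal L$ by a constant depending only on $\alpha,\varepsilon$.*

*(iv) Under Equation (3), $\sigma\ge\sigma_0$ on $\mathcal L$, where $\sigma_0>0$ depends only on $\alpha,\beta,\rho$.*

For $\varepsilon<b$ and under Equation (3), $\mathcal L$ is thus a compact set of robust estimates containing every global minimizer.

A *method of order $r\ge1$* obtains information through *calls*. The first call returns $(\bar x,s)$. Each later call names a point $(\mu,\sigma)$ and returns the exact values there of $H_n$ and all its partial derivatives of order at most $r$. The points and the final output are Borel functions of the earlier answers and of a random seed taking countably many values, such as a finite string of coin flips. All other computation is free. A method may know $\alpha$, $\varepsilon$ and $R$. Except in Section 5.2, it is not told $n$.

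## 3. Run-Time Analysis of the Hybrid Method

Algorithm 4.1 of Anum and Pokojovy (2023) has small parameters $\vartheta,\underline\sigma>0$ and an Armijo constant $\gamma_A\in(0,1)$. It takes a full Newton step if the Hessian eigenvalues lie in $[\vartheta,1/\vartheta]$, the step stays in $\{\sigma\ge\underline\sigma\}$, and $H_n$ falls by at least $\vartheta\|\nabla H_n\|^2$. Otherwise it takes a projected gradient step, with the largest size in $\{1,\frac12,\frac14,\dots\}$ that satisfies the projected Armijo rule.

**Proposition 3.1.** *Let $\sigma_1\ge(\kappa\alpha/\vartheta)^{1/(2+\alpha)}$. Started at $(\bar x,s)$, the hybrid method needs at least*

$$\frac{s^{2+\alpha}-\sigma_1^{2+\alpha}}{(2+\alpha)\kappa\alpha}$$

*iterations to reach a point with $\sigma\le\sigma_1$.*

If the bulk lies in $[-1,1]$ and a fraction $\varepsilon$ of the data sits at $R$, then $s\sim R\sqrt{\varepsilon(1-\varepsilon)}$. The bound is then of order $R^{2+\alpha}$. For the values $R=300$ and $\alpha=0.5$ used in their experiment, $R^{2+\alpha}$ exceeds $10^6$.

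## 4. New Step Control Mechanism

Our method attempts a large reduction of the scale and tests the result. A rejection at a large scale requires outliers at a distance comparable to that scale. Each outlier can play this role at only a few scales, so rejections are rare.

**Algorithm 4.1.** *Choose $\eta\in(0,1/2]$ and a floor $h_*\in(0,1]$.*

0. Set $\mu=\bar x$ and $h=\max\{s,h_*\}$, and evaluate $A$ and $B$ there.

*While $h>h_*$, repeat the following stage.*

1. Put $\mu'=\mu+hB(\mu,h)/A(\mu,h)$. If $(\mu',\eta h)$ is admissible, move there.
2. Otherwise, test the points $(\mu+i\gamma h/2,\,h/2)$ for integers $|i|\le\lceil2(\Lambda+1)/\gamma\rceil$. Move to an admissible one, or stop if there is none.

The floor can be set very low, so the spread of the bulk need not be known.

**Theorem 4.2.** *On every sample in $\mathcal S(\varepsilon,R)$, Algorithm 4.1 ends at an admissible point with $h\le4/\gamma$ and $|\mu-c|\le1+4\Lambda/\gamma$. It makes at most*

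$$\frac{\log R}{\log(1/\eta)}+\frac C\eta$$

*first-order calls, where $C$ depends only on $\varepsilon$ and $h_*$. For $\eta=(\log\log R)^2/\log R$ and $R\to\infty$, this is $(1+o(1))\log R/\log\log R$.*

The proof uses $R$ only as an upper bound on $\max\{s,1\}$, so $\eta$ can be chosen from the warmstart. The hybrid method then finishes at a cost that does not depend on the size of the outliers.

**Theorem 4.3.** *Suppose also that $\varepsilon<b$, that Equation (3) holds and that $\underline\sigma\le\sigma_0/2$. Let $0<\tau\le1$. Started at the output of Algorithm 4.1, the hybrid iteration reaches a point of $\mathcal L$ with $\|\nabla H_n\|\le\tau$ within $C'\tau^{-2}$ calls. The constant $C'$ does not depend on $R$, $n$ or the sample. The same holds if Newton steps are never taken.*

## 5. Lower Bounds

### 5.1. *Randomized Methods of Arbitrary Order*

Let $G$ be the empirical distribution of a fixed clean sample in $[-1,1]$, and let $G_c$ be its translate by $c$. The method may know $G$.

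**Theorem 5.1.** *Fix $r\ge1$, $\varepsilon\in(0,1/2)$ and $\zeta\in(0,1)$. Consider a method of order $r$ that is not told $n$ and makes at most $(1-\zeta)\log R/\log\log R$ calls. There is a sample in $\mathcal S(\varepsilon,R)$, with empirical distribution $(1-\varepsilon')G_c+\varepsilon'Q$ and $\varepsilon'\le\varepsilon$, on which its output $\hat\mu$ satisfies*

$$\mathbb P\big\{|\hat\mu-c|>R^{\zeta/4}\big\}=1-o(1)\quad\text{as }R\to\infty.$$

*The $o(1)$ term is uniform over methods.*

Saving any fixed fraction of the calls in Theorem 4.2 thus turns a bounded error into a power of $R$.

**Corollary 5.2.** *Fix $r\ge1$, $0<\varepsilon<\beta<b$ and $\tau\in(0,1]$. Let $\rho>0$ be so small that some $G$ gives mass at most $\beta-\varepsilon$ to every interval of length $2\rho$. Consider methods of order $r$, not told $n$, that return a point of $\mathcal L$ with $\|\nabla H_n\|\le\tau$, with probability at least $1/2$, on every sample in $\mathcal S(\varepsilon,R)$ satisfying Equation (3). The least worst-case number of calls of such a method is*

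$$(1+o(1))\,\frac{\log R}{\log\log R}.$$

Theorems 4.2 and 4.3 give the upper bound. The samples in Theorem 5.1 satisfy Equation (3), so Lemma 2.1(iii) gives the lower bound. The lower bound applies in particular to computing the MDPD estimator itself.

### 5.2. *Known Sample Size*

The sample in Theorem 5.1 may be very large, and some growth of $n$ is necessary. Indeed, the numbers

$$e^{k^2/2}A(k,1)=\frac1n\sum_{i=1}^n e^{-x_i^2/2}e^{kx_i},\qquad k=0,\dots,2n-1,$$

determine the sample by Prony's method. The next result shows that polylogarithmic growth suffices for the order of the bound.

**Theorem 5.3.** *Let $D=(2r+1)K$, $8KD^2\le m<n$ and $N=\lceil32KD^3n/m\rceil$. Consider a deterministic method of order $r$ that knows $n$ and makes $K$ calls. There are a number $\hat\mu$ and an interval $J\subset[-R,R]$ of length $2R/N^K$ with the following property. Any $n-m$ points of $J$ can be completed by $m$ points of $[-R,R]$ to a sample on which the method outputs $\hat\mu$.*

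Take $m=\lfloor\varepsilon n\rfloor$ and suppose $m\ge(\log R)^3$. For large $R$, the theorem applies to every $K\le\log R/\log\log R$, with $N=O(K^4)$. The worst-case error is at least $R/N^K-1$. A bounded error therefore requires

$$K\ge\Big(\frac14-o(1)\Big)\frac{\log R}{\log\log R}.$$

## 6. Conclusions

The polynomial delay caused by a non-robust warmstart can be removed by step control. An unbounded worst-case delay remains for every method of fixed order, and we determined it asymptotically for methods that are not told $n$. Warmstarts such as the median escape the bound because they inspect individual observations.

Our results concern worst cases in exact arithmetic, and we report no simulations. The $o(1)$ terms decay slowly, so at realistic values of $R$ the main gain is from polynomial to logarithmic growth. The sharp constant for known, polylogarithmic $n$ remains open, as does the case of multivariate scatter.

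## Supplement: Proofs

### S1. *Proof of Lemma 2.1*

Equation (2) gives

$$(1-\varepsilon)\,\varphi\Big(\frac{|\mu-c|+1}{h}\Big)\le A(\mu,h)\le\varepsilon+\varphi\Big(\frac{(|\mu-c|-1)_+}{h}\Big).$$

This proves (i) and (ii), and shows that $(c,1/\gamma)$ is admissible. Since $H_n\ge-\kappa\sigma^{-\alpha}$, the scale is bounded on $\mathcal L$. Also $A>b$ on $\mathcal L$, so the upper bound above yields (iii). Finally, Equation (3) gives $b<A\le\beta+\varphi(\rho/h)$ on $\mathcal L$, which proves (iv). ∎

### S2. *Proof of Proposition 3.1*

Since $A\le1$, $\partial_\sigma A\ge0$ and $-\varphi''\le1$, Equation (1) gives

$$\partial_\sigma H_n\le\kappa\alpha\,\sigma^{-1-\alpha},\qquad\partial_\mu^2H_n\le\kappa\alpha\,\sigma^{-2-\alpha}.$$

While $\sigma>\sigma_1$, the least Hessian eigenvalue is below $\vartheta$, so a gradient step of size at most one is taken. The next scale satisfies $\sigma'\ge\sigma-\kappa\alpha\sigma^{-1-\alpha}$, because projection can only increase it. By convexity,

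$$(\sigma')^{2+\alpha}\ge\sigma^{2+\alpha}-(2+\alpha)\kappa\alpha.$$

Summing over the iterations proves the claim. ∎

### S3. *Proof of Theorem 4.2*

By Jensen's inequality, $A\ge e^{-1/2}>1/2$ at the starting point. All iterates are therefore admissible. Each move at least halves $h$, so the algorithm ends.

If $h\ge4/\gamma$, Lemma 2.1(i) gives $|\mu-c|\le(\Lambda+1)h$. Some grid point in step 2 then lies within $\gamma h/4$ of $c$, and it is admissible by Lemma 2.1(ii). Hence the final point has $h\le4/\gamma$, and Lemma 2.1(i) bounds its location error.

Step 1 is accepted at most $1+\log(R/h_*)/\log(1/\eta)$ times, and each such stage costs one call. A stage with a rejection costs a bounded number of calls. At most $1+\log_2(4/(\gamma\eta h_*))$ stages have $h<4/(\gamma\eta)$. It remains to count rejections with $h\ge4/(\gamma\eta)$.

Put $g(u)=\min\{|u|,1/|u|\}$. There is $C_1=C_1(\Lambda)$ such that $|u|\varphi(u-z)\le C_1g(u)$ whenever $|z|\le\Lambda+1$. The point $\mu'$ is the mean of the data with weights $\varphi((x_i-\mu)/h)$. Since $A\ge1/2$,

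$$|\mu'-c|\le1+2C_1h\,e(h),\qquad e(h):=\int_{|x-c|>1}g\Big(\frac{x-c}h\Big)\,dP(x).$$

By Lemma 2.1(ii), a rejection implies $2+2C_1h\,e(h)>\gamma\eta h$, and hence $e(h)>\gamma\eta/(4C_1)$.

Successive values of $h$ differ by a factor of at least two. For every $x$, the sum of $g((x-c)/h)$ over all stages is therefore at most 4. Thus $\sum e(h)\le4\varepsilon$, and there are at most $16C_1\varepsilon/(\gamma\eta)$ such rejections. ∎

### S4. *Proof of Theorem 4.3*

The iteration starts in $\mathcal L$ and decreases $H_n$, so it stays in $\mathcal L\subset\{\sigma\ge\sigma_0\}$. On $\{\sigma\ge\sigma_0/2\}$, the function $H_n$, its gradient and its Hessian are bounded in norm by a constant $M$ independent of the sample.

Every step size $t\le\min\{\sigma_0/(2M),\,2(1-\gamma_A)/M\}$ keeps the gradient step in this half-plane. By Taylor's theorem, it also satisfies the Armijo rule. Each line search thus uses a bounded number of calls and returns a step size bounded away from zero. The accepted point lies in $\mathcal L$, so the projection was inactive.

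Consequently, every iteration of either type lowers $H_n$ by at least a fixed multiple of $\|\nabla H_n\|^2$. The total decrease is at most $M$, which proves the claim. ∎

### S5. *The Functions Seen by a Method*

Consider $K$ calls, and put $d=2r+1$ and $D=dK$. The answer to the first call is determined by the $P$-integrals of $x$ and $x^2$. The answer to a later call is determined by those of $z^i\varphi(z)$, $0\le i\le2r$, where $z=(x-\mu)/h$. In both lower bounds we give the method these integrals, which can only help it.

Let $V_k$ be the span of the functions from the first $k$ calls, taken modulo constants, and let $V_0=\{0\}$. Each call adds at most $d$ dimensions, so $\dim V_k\le D$. A *turning point* of $f$ is a point where $f'$ changes sign. For $J=[u,v]$, write

$$\Delta_Jf=f(v)-f(u),\qquad \operatorname{TV}(f;J)=\int_J|f'|.$$

**Lemma S1.** *Every non-constant $f\in V_k$ has fewer than $4D$ turning points.*

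*Proof.* Kalai et al. (2010) prove that a non-trivial linear combination of $M$ Gaussian densities with distinct variances has at most $2(M-1)$ real zeros. A finite pattern of strict signs persists under pointwise approximation. So the bound $2(M-1)$ holds for the sign changes of any pointwise limit of combinations of $M$ Gaussians, whether or not their variances are distinct.

Each call after the first contributes to $f'$ a Gaussian times a polynomial of degree at most $2r+1$. This is a combination of derivatives of that Gaussian of order at most $2r+1$. By finite differences, it is a limit of combinations of $2r+2$ translates. The first call contributes an affine function $a_0+a_1x=\lim_{t\downarrow0}(a_0+a_1x)e^{-tx^2}$, which needs two Gaussians. Thus $M=(2r+2)K\le2D$ suffices. ∎

### S6. *Proof of Theorem 5.1*

Decreasing $\varepsilon$ if necessary, assume it is rational. Put $\ell=\log R$ and $K=\lfloor(1-\zeta)\ell/\log\ell\rfloor$, and let $R$ be large. We may assume that exactly $K$ calls are made and that the method is defined for all real answers. Until Step 6, fix the seed.

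We surround the bulk by random outliers at every scale. Before each answer, we disclose enough binary digits of $c$ to make that answer almost uninformative about the remaining digits. The main point is that $(1+o(1))\log_2\ell$ digits per call suffice on average, whatever the value of $r$.

**Step 1: Random data.** Let $L=\lfloor\log_2R\rfloor$ and $I_0=[-R,R]$. Let $I_{j+1}$ be the left or right half of $I_j$, chosen by independent fair bits. Let $c$ be the midpoint of $I_L$, an interval of length at least 2.

Choose powers of two $\lambda\in[\log\ell,2\log\ell)$ and $N\in[\ell^3,2\ell^3)$, and put

$$w=\frac{\varepsilon}{4\lambda(\lambda^2+1)L}=\ell^{-1-o(1)}.$$

For each *level* $0\le j<L$, divide $I_j$ into $\lambda^2$ equal *coarse cells* $J$ of weight $w_J=w$. Divide it also into $N$ equal *fine cells* of weight $w_J=w/N$. Give every cell of every level its own independent standard Gaussian variable $\xi_J$, called its *noise*. Define

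$$C_j=\sum_{J=[u,v]\text{ of level }j}w_J\big[(\lambda-\xi_J)\delta_u+(\lambda+\xi_J)\delta_v\big],$$

$$P=(1-\varepsilon)G_c+\frac\varepsilon2\operatorname{Unif}[-R,R]+\sum_{j<L}C_j.$$

Each $C_j$ has mass $\varepsilon/(2L)$, so $P$ has mass one. There are $O(\ell^4)$ noise variables, so with probability $1-o(1)$ all satisfy $|\xi_J|\le\lambda$, and then $P\ge0$. Until Step 6 we allow $P$ to be signed.

The total variation norms of $(1-\varepsilon)G_c$ and the $C_j$ sum to at most

$$\Theta=1-\varepsilon+\sum_J2w_J(\lambda+|\xi_J|).$$

Minkowski's inequality gives $\mathbb E\Theta^2\le1$.

For a set $S$ of levels, put

$$\|f\|_S^2=\sum_{j\in S}\ \sum_{J\text{ of level }j}(w_J/w)^2(\Delta_Jf)^2.$$

Level $j$ contributes at most $2\operatorname{TV}(f;I_j)^2$ to this sum. If $S\ne\emptyset$, then $\|\cdot\|_S$ is a Euclidean norm on $V_k$. Otherwise some non-constant $f\in V_k$ would have a turning point in each of $N>4D$ fine cells, contrary to Lemma S1.

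**Step 2: Disclosure.** Let $t_1$ and $t_2$ be the least integers with

$$2^{t_1}\ge21d\lambda^4/w,\qquad2^{t_2}\ge DN^2\lambda^2/w.$$

Then $t_1=(1+o(1))\log_2\ell$ and $t_2=O(\log\ell)$.

We maintain a depth $j$, initially 0, and a set $S$ of *reserved* levels, initially empty. The noise of reserved levels is never disclosed. After call $k$ has been chosen, and before it is answered, we repeat the following *round* until one succeeds.

1. Add $j$ to $S$. For an interval $J$, define
$$\operatorname{len}(J)=\int_J\max\{|f'(x)|:f\in V_k,\ \|f\|_S\le1\}\,dx.$$
2. Call a coarse cell $J$ of level $j$ *rough* if $\operatorname{TV}(f;J)>20$ for some $f\in V_k$ with $\|f\|_S\le1$. If at most $\lambda$ cells are rough, the round is *short* and $j'=j+t_1$. Otherwise it is *long* and $j'=j+t_2$.
3. Disclose $I_{j'}$ and the noise of levels $j+1,\dots,j'-1$. The round *succeeds* if $\operatorname{len}(I_{j'})\le w/\lambda$. In either case, replace $j$ by $j'$.

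The process is aborted at the $F$-th failed round, where $F=\lceil K/\sqrt\lambda\rceil$. There are thus at most $2K$ rounds. Step 3 shows that the depth stays below $L$. The *history* $\mathcal H$ consists of all answers and disclosures so far.

Given the history before a round, we claim that

$$\text{at most a fraction }2/\lambda\text{ of the possible intervals }I_{j'}\text{ lead to failure.} \tag{4}$$

Consider a short round. The subspace $V_{k-1}$ contributes at most $w/\lambda\le1$ to $\operatorname{len}(I_j)$. For $k>1$ this follows from the previous success, since the norm has only grown and the interval has only shrunk. Its orthogonal complement in $V_k$ has dimension at most $d$. Each cell that is not rough therefore has $\operatorname{len}\le1+20d\le21d$. Together these cells contain at most $21d\lambda^3/w\le2^{t_1}/\lambda$ failing intervals. The rough cells occupy a fraction at most $1/\lambda$ of $I_j$.

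Consider a long round, and take an orthonormal basis of $V_k$. At most $4D^2\le N/\lambda$ fine cells have a turning point of a basis function in their interior. On any other fine cell $J$, each basis function $f$ has $\operatorname{TV}(f;J)=|\Delta_Jf|\le N$, so $\operatorname{len}(J)\le DN$. Together these cells contain at most $DN^2\lambda/w\le2^{t_2}/\lambda$ failing intervals. This proves (4).

**Step 3: At most $16D/\lambda$ long rounds succeed.** Fix any moment of the process, with current space $V_k$ and reserved set $S$. For each successful long round so far, *mark* the rough cells other than the one containing its new interval $I_{j'}$. Each such round marks at least $\lambda$ cells. Later rounds take place inside $I_{j'}$, so all marked cells have disjoint interiors.

Let $J$ be marked, and let $f$ witness its roughness. That round succeeded, so $\operatorname{TV}(f;I_{j'})\le w/\lambda$. All levels reserved afterwards are at least $j'$. In the current norm, therefore,

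$$\|f\|_S^2\le1+2Lw^2\le4.$$

After rescaling, $\|f\|_S=1$ and $\operatorname{TV}(f;J)>10$.

Let $g$ be an auxiliary standard Gaussian element of $(V_k,\|\cdot\|_S)$. Write $g=Xf+g^\perp$, where $X$ is standard Gaussian and $g^\perp$ is symmetric and independent of $X$. The triangle inequality gives

$$\operatorname{TV}(Xf+g^\perp;J)+\operatorname{TV}(Xf-g^\perp;J)\ge2|X|\operatorname{TV}(f;J).$$

By symmetry,

$$\mathbb P\{\operatorname{TV}(g;J)>3\}\ge\tfrac12\mathbb P\{|X|\ge0.3\}\ge\tfrac38.$$

Since $J$ is a coarse cell of a reserved level, $\Delta_Jg$ has variance at most one. Hence $\mathbb P\{|\Delta_Jg|>3\}\le1/9$. So $g$ has a turning point inside $J$ with probability at least $3/8-1/9>1/4$.

Taking expectations in Lemma S1 shows that at most $16D$ cells are marked, which proves the claim. Inductively, the depth after any round is at most

$$Kt_1+(16D/\lambda+F)\,t_2=(1-\zeta+o(1))L\le(1-\zeta/2)L. \tag{5}$$

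**Step 4: Each answer carries little information.** At depth $j$, let $Z_j$ consist of the undisclosed bits of $c$ and the noise of all levels $i\ge j$.

Suppose call $k$ is about to be answered, so that $\operatorname{len}(I_j)\le w/\lambda$. Let $\mathbf f$ be the vector of functions in an orthonormal basis of $V_k$ that extends one of $V_{k-1}$. Put

$$P_{\rm in}=(1-\varepsilon)G_c+\sum_{i\ge j}C_i.$$

This measure is supported in $I_j$, and its mass depends only on $j$. Every level below $j$ is either disclosed or reserved. With $x_0$ the left endpoint of $I_j$, we can therefore write

$$\frac1w\int\mathbf f\,dP=\mathbf v+\mathbf y+\mathbf X,$$

where $\mathbf v$ is determined by $\mathcal H$ and

$$\mathbf y=\frac1w\int(\mathbf f-\mathbf f(x_0))\,dP_{\rm in},\qquad\mathbf X=\sum_{J\text{ of reserved levels}}\frac{w_J}w\,\xi_J\,\Delta_J\mathbf f.$$

The vector $\mathbf y$ is determined by $(\mathcal H,Z_j)$. Since $\int_{I_j}\|\mathbf f'\|=\operatorname{len}(I_j)$, it satisfies $\|\mathbf y\|\le\Theta/\lambda$. The coordinates of $\mathbf X$ are orthonormal linear functionals of the reserved noise.

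Given $c$, the history is a sequence of adaptively chosen linear measurements of the noise. By induction on these measurements, the conditional law of the noise is the standard Gaussian law conditioned on their values. Now condition also on the noise of levels $i\ge j$. All unreserved noise is then known. The only constraints on the reserved noise are the values of the coordinates of $\mathbf X$ belonging to $V_{k-1}$. The remaining coordinates $\mathbf X_{\rm new}$ are therefore standard Gaussian given $(\mathcal H,Z_j)$.

Given $\mathcal H$, the answer is equivalent to $\mathbf y_{\rm new}+\mathbf X_{\rm new}$. Its conditional mutual information with $Z_j$ is at most

$$\mathbb E\operatorname{KL}\big(\mathcal N(\mathbf y_{\rm new},I)\,\big\|\,\mathcal N(\mathbf 0,I)\big)\le\frac{\mathbb E\Theta^2}{2\lambda^2}\le\frac1{\lambda^2}. \tag{6}$$

Here $\operatorname{KL}$ is the Kullback–Leibler divergence, and aborted histories contribute zero.

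**Step 5: Accounting.** Let $\Psi$ be the divergence of the conditional law of $Z_j$ given $\mathcal H$ from its original product law. Initially $\Psi=0$. An answer increases $\mathbb E\Psi$ by the mutual information bounded in Equation (6).

In a round, let $\psi$ be the divergence of the conditional law of the bits about to be disclosed from the uniform law. The round discards the noise of level $j$ from $Z_j$ and discloses other coordinates, leaving $Z_{j'}$. By data processing and the chain rule, it lowers $\Psi$ by at least $\psi$ in conditional expectation. Summing over the boundedly many steps gives

$$\mathbb E\sum_{\rm rounds}\psi+\mathbb E\Psi_{\rm end}\le K/\lambda^2. \tag{7}$$

For probability measures $\nu,\pi$, an event $E$ and $t>0$, the variational formula for the divergence gives

$$t\,\nu(E)\le\operatorname{KL}(\nu\|\pi)+\log\big(1+e^t\pi(E)\big). \tag{8}$$

By (4) and Equation (8) with $t=1$, a round fails with conditional probability at most $\psi+6/\lambda$. By Equation (7), the expected number of failures is at most $13K/\lambda$. The process is thus aborted with probability at most $13/\sqrt\lambda=o(1)$.

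If it is not aborted, the history determines $\hat\mu$. By Equation (5), at least $2^{\zeta L/2}$ values of $c$ are compatible with the disclosed bits, and they are at least 2 apart. Under the original law of $Z_j$, the event $|\hat\mu-c|\le R^{\zeta/4}$ has probability at most

$$(R^{\zeta/4}+1)\,2^{-\zeta L/2}\le R^{-\zeta/5}.$$

Equations (7) and (8) with $t=\zeta\ell/5$ now give

$$\mathbb P\big\{|\hat\mu-c|\le R^{\zeta/4}\big\}\le\frac{13}{\sqrt\lambda}+\frac{K/\lambda^2+\log2}{\zeta\ell/5}=o(1).$$

**Step 6: Passing to a sample.** Average over the seed, and recall that $P\ge0$ with probability $1-o(1)$. There is then a realization $P=(1-\varepsilon)G_c+\varepsilon Q_0$ on which the method has error at most $R^{\zeta/4}$ with probability $o(1)$, and for which $Q_0$ is a probability measure of full support on $[-R,R]$.

Choose finitely many seeds of total probability at least $1-1/R$. The functions they use when run on $P$ span a finite-dimensional space $W$ of continuous functions.

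We use the following theorem of Seymour and Zaslavsky (1984); see also Kane (2015, Theorem 4). Given a probability measure of full support on a path-connected space and a finite-dimensional space of bounded continuous functions, for every sufficiently large $m$ there are $m$ points over which each function averages exactly to its integral.

Apply this to $Q_0$ and $W$ with $m=\varepsilon n$. Take $n$ large, with $\varepsilon n$ an integer and $(1-\varepsilon)n$ a multiple of the size of the clean sample. The $m$ points, together with copies of the translated clean sample, produce the same answers as $P$ for every chosen seed. This sample has the required properties. ∎

### S7. *Proof of Theorem 5.3*

Put $q=\lfloor m/(KD)\rfloor$. Then $q\ge8D$ and $q\ge m/(2KD)$. With $N$ as in the theorem, it follows that $4D^2/N\le q/(4n)$.

**Lemma S2.** *Let $I$ be a compact interval, $k\le K$ and $n'\le n$. There is an interval $J\subset I$ of length $|I|/N$ with the following property. Any $n'$ points of $J$ can be completed by $qD$ points of $I$ so that, for each $f\in V_k$, the sum of $f$ over all the points does not depend on the original $n'$ points.*

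*Proof.* Let $\mathbf f=(f_1,\dots,f_p)$ be a basis of $V_k$, so $p\le D$. By analyticity, the increments of $\mathbf f$ on $I$ span $\mathbb R^p$. Choose $u_i,v_i\in I$ to maximize the absolute determinant of the $p$ vectors $\mathbf f(v_i)-\mathbf f(u_i)$. Change the basis so that these are the unit vectors $\mathbf e_i$. By Cramer's rule,

$$\|\mathbf f(x)-\mathbf f(y)\|_\infty\le1\quad\text{for }x,y\in I.$$

Lemma S1 now gives $\sum_i\operatorname{TV}(f_i;I)\le4D^2$. Among $N$ equal parts of $I$, choose $J$ on which every $f_i$ varies by at most $q/(4n)$.

For $\mathbf t\in[0,q]^p$, form $p$ groups of $q$ points. In group $i$, put $\lfloor t_i\rfloor$ points at $v_i$. If $t_i<q$, put one point at $u_i+(t_i-\lfloor t_i\rfloor)(v_i-u_i)$ and the rest at $u_i$. Let $\Gamma(\mathbf t)$ be the sum of $\mathbf f$ over all groups, minus $q\sum_i\mathbf f(u_i)$. Then $\Gamma$ is continuous and

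$$\|\Gamma(\mathbf t)-\mathbf t\|_\infty\le2D\le q/4.$$

For $\mathbf y\in[q/4,3q/4]^p$, the map $\mathbf t\mapsto\mathbf y+\mathbf t-\Gamma(\mathbf t)$ sends $[0,q]^p$ into itself. Brouwer's theorem gives $\mathbf t$ with $\Gamma(\mathbf t)=\mathbf y$.

Fix $x_0\in J$. Given $x_1,\dots,x_{n'}\in J$, apply this with

$$\mathbf y=\frac q2(1,\dots,1)-\sum_{i=1}^{n'}\big(\mathbf f(x_i)-\mathbf f(x_0)\big).$$

Place the remaining $q(D-p)$ points at $x_0$. The total sum of $\mathbf f$ is then independent of $x_1,\dots,x_{n'}$. ∎

We now construct answers and nested intervals $I_k$ of length $2R/N^k$, starting from $I_0=[-R,R]$. They have the following property: any $n-kqD$ points of $I_k$ can be completed, within $[-R,R]$, to a sample of size $n$ that gives the first $k$ answers. For $k=0$ there is nothing to prove.

The first $k-1$ answers determine call $k$, and hence $V_k$. Apply Lemma S2 to $I_{k-1}$ with $n'=n-kqD$, and call the resulting interval $I_k$. Take one configuration in $I_k$ and complete it by the lemma. Complete the result by the induction hypothesis, using a collection $Y$ of $(k-1)qD$ further points. Define answer $k$ from this sample.

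Any other configuration in $I_k$, completed by the lemma and by the same $Y$, has the same sums over $V_k$. It therefore gives the same first $k$ answers, which completes the induction.

Finally, let $J=I_K$ and let $\hat\mu$ be the output for these $K$ answers. Since $KqD\le m$, any $n-m$ points of $J$ can first be extended within $J$ to $n-KqD$ points and then completed as above. ∎

## References

Anum, A. T. and Pokojovy, M. (2023). A hybrid method for density power divergence minimization with application to robust univariate location and scale estimation. Manuscript dated February 20, 2023.

Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 85(3):549–559.

Blake, A. and Zisserman, A. (1987). *Visual Reconstruction*. MIT Press, Cambridge, MA.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120.

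Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? *Bulletin of the American Mathematical Society*, 32(1):1–37.

Feldman, V. (2017). Dealing with range anxiety in mean estimation via statistical queries. In *Algorithmic Learning Theory*. arXiv:1611.06475.

Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, 21(1):32–40.

Hawkins, D. M. and Olive, D. J. (2002). Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm. *Journal of the American Statistical Association*, 97:136–148.

Indyk, P., Price, E., and Woodruff, D. P. (2011). On the power of adaptivity in sparse recovery. In *IEEE Symposium on Foundations of Computer Science*.

Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In *ACM Symposium on Theory of Computing*.

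Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the American Mathematical Society*, 367. arXiv:1112.4900.

Ke, T. and Avella Medina, M. (2026). The threshold breakdown point. arXiv:2605.04317.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

Price, E. and Woodruff, D. P. (2013). Lower bounds for adaptive sparse recovery. In *ACM–SIAM Symposium on Discrete Algorithms*.

Radzik, T. (1992). Newton's method for fractional combinatorial optimization. In *IEEE Symposium on Foundations of Computer Science*.

Roy, S., Sarkar, A., Ghosh, A., and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.

Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: A generalization of mean values and spherical designs. *Advances in Mathematics*, 52(3):213–240.
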